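# A SHORT PROOF OF THE CONVEX INTERIOR MAPPING THEOREM FOR CONTINUOUS NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the convex interior mapping theorem of Jeyakumar and Luc, which concerns continuous maps between Euclidean spaces with an upper semicontinuous, possibly unbounded, approximate Jacobian. The hypotheses are unchanged, and the convex set need not be closed. The proof consists of one separation argument and one sequence of minimization problems. The same argument gives their Lagrange multiplier rule.

## 1. Introduction

A smooth map whose derivative at $a$ is onto covers a neighborhood of its value at $a$. Nonsmooth forms of this principle go back to Clarke [1], Halkin [5] and Pourciau [14, 15]. Pourciau treated locally Lipschitz maps restricted to a convex set, which is the form needed for multiplier rules with inequality constraints. Jeyakumar and Luc [9, Theorem 3.3] removed the Lipschitz assumption. They consider a continuous $f:\mathbb R^n\to\mathbb R^m$, a convex set $C$, and an approximate Jacobian map $\partial f$ that is upper semicontinuous at $a\in\overline C$. They prove that $f(a)\in\operatorname{int}f(C)$, provided the closed convex hull of $\partial f(a)$ and the convex hull of its nonzero recession directions consist of matrices that are surjective on $C$ at $a$. For related results in finite dimensions see [8, 10, 11, 12], and for Banach spaces see [3, 6].

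The aim of this note is to prove that theorem more simply. Most of the proof in [9] goes into a uniform surjectivity estimate for all matrices in the convex hulls of conic enlargements of the nearby Jacobians. A second lemma transfers the estimate to a closed convex set. The conclusion is then drawn from a chain rule for unbounded approximate Jacobians, a sum rule and a minimax theorem.

We need none of these results. If the conclusion fails, a sequence of minimization problems over polytopes in $C$ produces a single unit vector $v_0$. It then suffices to find one direction of descent for this one vector, and separation provides it. No uniform surjectivity estimate is needed, and nonclosed sets require no separate treatment. We use only the definition of an approximate Jacobian and three textbook facts about convex sets. In particular, no fixed point theorem, variational principle or mean value theorem enters.

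Several ingredients are borrowed. Minimizing the residual $\|f(x)-y\|$ is the method of [1] and [9], and [1] also uses separation to handle a convex set of matrices at once. The quadratic penalty and the passage to a normalized limit come from McShane's proof of the multiplier rule [13]; see also [4]. Exhausting $C$ by closed convex subsets is Pourciau's device, also used in [9]. Our rescaling of matrices is a form of the cosmic compactification in [17, Chapter 3]. The contribution here is the arrangement of these ideas that makes the machinery above unnecessary.

Section 2 gives the definitions and an estimate for the residual. Section 3 proves the theorem. Section 4, which is not needed for that proof, applies the same argument to constrained optimization.

## 2. Approximate Jacobians

Vectors carry the Euclidean norm and matrices the operator norm. We write $B$ for the closed unit ball of the space $L(\mathbb R^n,\mathbb R^m)$ of $m\times n$ matrices. For a real function $\varphi$, put
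$$\varphi^+(x,u):=\limsup_{t\downarrow0}\frac{\varphi(x+tu)-\varphi(x)}{t}.$$

Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, and write $vf:=\langle v,f(\cdot)\rangle$. Following [7], a closed set $\partial f(x)\subseteq L(\mathbb R^n,\mathbb R^m)$ is an *approximate Jacobian* of $f$ at $x$ if
$$(vf)^+(x,u)\le\sup_{M\in\partial f(x)}\langle v,Mu\rangle\qquad\text{for all }u\in\mathbb R^n,\ v\in\mathbb R^m. \tag{2.1}$$
Taking $v=0$ shows that such a set is nonempty. A choice of one at every point is an *approximate Jacobian map*. The map is *upper semicontinuous* at $a$ if, for each $\epsilon>0$, we have $\partial f(x)\subseteq\partial f(a)+\epsilon B$ for all $x$ near $a$.

The *recession cone* $A_\infty$ of a nonempty set $A$ of matrices consists of the limits $\lim t_iM_i$ with $M_i\in A$, $t_i>0$ and $t_i\to0$. We abbreviate
$$\widehat A:=\overline{\operatorname{co}}\,A\ \cup\ \operatorname{co}(A_\infty\setminus\{0\}).$$
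If $M\in\overline{\operatorname{co}}\,A$ and $R=\lim t_iM_i\in A_\infty$, then $M+R=\lim\,[(1-t_i)M+t_iM_i]\in\overline{\operatorname{co}}\,A$. Taking convex combinations gives
$$\overline{\operatorname{co}}\,A+\operatorname{co}A_\infty\subseteq\overline{\operatorname{co}}\,A. \tag{2.2}$$

We use the following facts about finite-dimensional spaces [16].

1. The convex hull of a compact set is compact.
2. If $Q$ is compact and convex, $P$ is closed and convex, and they are nonempty and disjoint, then $\max_{q\in Q}\langle q,u\rangle<\inf_{p\in P}\langle p,u\rangle$ for some $u$.
3. Let $C$ be nonempty and convex, and put $C^+:=\{p:\langle p,c\rangle\ge0\text{ for all }c\in C\}$. Then $(C^+)^+$ is the closure of $\{tc:t>0,\ c\in C\}$.

The next lemma takes the place of the chain rule.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, with an approximate Jacobian $\partial f(x)$ at $x$. Let $y\ne f(x)$, and put $\rho:=\|f(\cdot)-y\|$ and $w:=(f(x)-y)/\|f(x)-y\|$. Then for all $u\in\mathbb R^n$ and $\epsilon>0$,*
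$$\rho^+(x,u)\le\sup\{\langle v,Mu\rangle:\ \|v-w\|\le\epsilon,\ M\in\partial f(x)\}.$$

*Proof.* Let $V$ consist of the $2m$ vectors $w\pm\epsilon e_i$, where $e_1,\dots,e_m$ is the standard basis. The norm is differentiable at $z:=f(x)-y$ with gradient $w$. Hence, for all sufficiently small $d\in\mathbb R^m$,
$$\|z+d\|-\|z\|\le\langle w,d\rangle+\epsilon\max_i|d_i|=\max_{v\in V}\langle v,d\rangle .$$
Take $d=f(x+tu)-f(x)$, which tends to $0$ as $t\downarrow0$, and divide by $t$. Since $V$ is finite, we obtain $\rho^+(x,u)\le\max_{v\in V}(vf)^+(x,u)$. Now apply (2.1). $\square$

## 3. The Convex Interior Mapping Theorem

A matrix $M$ is *surjective on $C$ at $a\in\overline C$* if $Ma\in\operatorname{int}M(C)$. We first show that if each matrix of $\widehat A$ has its own direction of descent, then one direction serves all of $A$ and survives small perturbations.

**Lemma 3.1.** *Let $C\subseteq\mathbb R^n$ be nonempty and convex, let $A\subseteq L(\mathbb R^n,\mathbb R^m)$ be nonempty and closed, and let $v_0\in\mathbb R^m$. Suppose that for each $M\in\widehat A$ there is $c\in C$ with $\langle v_0,Mc\rangle<0$. Then there are $u_0\in C$ and $\epsilon>0$ such that*
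$$\langle v,Mu\rangle\le-\epsilon\quad\text{whenever}\quad\|u-u_0\|\le2\epsilon,\ \ \|v-v_0\|\le2\epsilon,\ \ M\in A+\epsilon B. \tag{3.1}$$

*Proof.* Let $S$ be the closure of $\{M/(1+\|M\|):M\in A\}$, a compact set. A sequence in $A$ has a subsequence that either converges in $A$ or tends to infinity in norm. So each element of $S$ is a positive multiple of an element of $A$, or an element of $A_\infty$ of norm one. Thus $S$ is contained in
$$G:=\{tM:t>0,\ M\in\overline{\operatorname{co}}\,A\}\ \cup\ \operatorname{co}(A_\infty\setminus\{0\}).$$
Both parts of $G$ are closed under addition and positive scaling, and by (2.2) their sum lies in the first part. Hence $G$ is convex, and $\operatorname{co}S\subseteq G$.

Every element of $G$ is a positive multiple of one in $\widehat A$. By hypothesis, therefore, the compact convex set $Q:=\{N^Tv_0:N\in\operatorname{co}S\}$ does not meet the closed convex cone $C^+$. Separation gives $u_0$ with
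$$\max_{q\in Q}\langle q,u_0\rangle<\inf_{p\in C^+}\langle p,u_0\rangle .$$
Since $C^+$ is a cone, the infimum is $0$ and $u_0\in(C^+)^+$. The inequality $\max_{q\in Q}\langle q,u_0\rangle<0$ is preserved by small perturbations and positive scaling of $u_0$. By fact 3 we may thus take $u_0\in C$.

Now $\langle v_0,Nu_0\rangle<0$ for all $N$ in the compact set $S$. By continuity and compactness there is $\epsilon>0$ such that (3.1) holds with $S$ in place of $A$. Finally, if $M\in M_0+\epsilon B$ with $M_0\in A$, then $M/(1+\|M_0\|)\in S+\epsilon B$. For $u$ and $v$ as in (3.1), this gives $\langle v,Mu\rangle\le-\epsilon(1+\|M_0\|)\le-\epsilon$. $\square$

**Theorem 3.2** (Jeyakumar and Luc [9, Theorem 3.3]). *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $C\subseteq\mathbb R^n$ be nonempty and convex, and let $a\in\overline C$. Suppose that*

i) *$f$ has an approximate Jacobian map $\partial f$ that is upper semicontinuous at $a$;*

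ii) *all matrices in $\overline{\operatorname{co}}\,\partial f(a)\cup\operatorname{co}[(\partial f(a))_\infty\setminus\{0\}]$ are surjective on $C$ at $a$.*

*Then $f(a)\in\operatorname{int}f(C)$.*

*Proof.* After translations, $a=0$ and $f(0)=0$. Put $A:=\partial f(0)$. Suppose that the conclusion fails, and choose $y_k\to0$ with $y_k\notin f(C)$. Let $c_1,c_2,\dots$ be a sequence in $C$ that is dense in $C$. Let $x_k$ minimize
$$\varphi_k(x):=\|f(x)-y_k\|+\|x\|^2$$
over the polytope $C_k:=\operatorname{co}\{c_1,\dots,c_k\}\subseteq C$. For every $j$,
$$\limsup_{k\to\infty}\|x_k\|^2\le\lim_{k\to\infty}\varphi_k(c_j)=\|f(c_j)\|+\|c_j\|^2 .$$
The right side can be made arbitrarily small because $0\in\overline C$. Hence $x_k\to0$. Since $f(x_k)\ne y_k$, we may pass to a subsequence along which
$$v_k:=\frac{f(x_k)-y_k}{\|f(x_k)-y_k\|}\to v_0,\qquad\|v_0\|=1.$$
For each $M\in\widehat A$, condition ii) shows that $M(C)$ contains a negative multiple of $v_0$. So Lemma 3.1 provides $u_0\in C$ and $\epsilon>0$ satisfying (3.1).

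Fix $c=c_j$ with $\|c-u_0\|\le\epsilon$, and put $u_k:=c-x_k$. For large $k$ in the subsequence,
$$c\in C_k,\qquad\|u_k-u_0\|\le2\epsilon,\qquad\|v_k-v_0\|\le\epsilon,\qquad\partial f(x_k)\subseteq A+\epsilon B .$$
The segment from $x_k$ to $c$ lies in $C_k$, so $\varphi_k^+(x_k,u_k)\ge0$ by minimality. Lemma 2.1 with $w=v_k$, together with (3.1), now gives
$$0\le\varphi_k^+(x_k,u_k)\le-\epsilon+2\langle x_k,c-x_k\rangle .$$
The right side tends to $-\epsilon$, a contradiction. $\square$

The recession directions cannot be omitted from ii).

**Example 3.3.** On $\mathbb R^2$ let $f(x,y)=\operatorname{sgn}(x)\sqrt{|x|}-y$, and take $C=\{(x,y):x\ge y^2\}$ and $a=(0,0)$. Put
$$J(x)=\Big\{\frac1{2\sqrt{|x|}}\Big\}\ \ (x\ne0),\qquad J(0)=[1,\infty),\qquad\partial f(x,y)=J(x)\times\{-1\}.$$
For $x\ne0$, $f$ is differentiable and (2.1) is clear. For $x=0$ and $u=(u_1,u_2)$, both sides of (2.1) are $+\infty$ if $vu_1>0$, both are $-vu_2$ if $vu_1=0$, and the left side is $-\infty$ if $vu_1<0$. Since $J(x)\subseteq J(0)$ for $|x|\le1/4$, the map $\partial f$ is upper semicontinuous at $a$.

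Every matrix $(s,-1)$ with $s>0$ is surjective on $C$ at $a$, because its value $st^2-t$ at $(t^2,t)\in C$ changes sign at $t=0$. Nevertheless $f\ge0=f(a)$ on $C$. Condition ii) fails only for the recession directions $(s,0)$, $s>0$.

Pourciau's theorem [14, 15] is a special case of Theorem 3.2.

**Corollary 3.4.** *Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, let $C$ be convex, and let $a\in\overline C$. If all matrices in the Clarke generalized Jacobian of $f$ at $a$ are surjective on $C$ at $a$, then $f(a)\in\operatorname{int}f(C)$.*

*Proof.* The Clarke generalized Jacobian is an upper semicontinuous approximate Jacobian map with compact convex values [2, 7]. For compact convex $A$ we have $\widehat A=A$, so Theorem 3.2 applies. $\square$

## 4. A Lagrange Multiplier Rule

For $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$, put $F=(f,g,h)$ and consider the problem
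$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0. \tag{P}$$
The argument of Section 3 gives the multiplier rule of [9] directly.

**Theorem 4.1** ([9, Theorem 5.1]). *Let $\bar x$ be a local solution of* (P). *Let $F$ be continuous, with an approximate Jacobian map $\partial F$ that is upper semicontinuous at $\bar x$, and put $A:=\partial F(\bar x)$. Then there are $M\in\widehat A$ and a nonzero $(\alpha,\beta,\gamma)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$ such that*
$$\alpha\ge0,\qquad\beta\ge0,\qquad\beta_ig_i(\bar x)=0\ \ (1\le i\le p),\qquad M^T(\alpha,\beta,\gamma)=0 .$$

*Proof.* Assume that $\bar x=0$ and $f(0)=0$. Let $C$ be a closed ball of positive radius about $0$ on which $0$ is optimal. The set
$$W_k:=(-\infty,-1/k]\times(-\infty,0]^p\times\{0\}$$
does not meet $F(C)$. Let $x_k$ minimize $\operatorname{dist}(F(x),W_k)+\|x\|^2$ over $C$. This function equals $1/k$ at $0$, so $x_k\to0$.

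Let $y_k$ be the point of $W_k$ nearest to $F(x_k)$. Then $x_k$ also minimizes $\|F(x)-y_k\|+\|x\|^2$ over $C$, and
$$F(x_k)-y_k=\big(\max\{f(x_k)+1/k,0\},\ \max\{g(x_k),0\},\ h(x_k)\big)\ne0,$$
with maxima taken componentwise. Along a subsequence, the normalizations $v_k$ of these vectors converge to a unit vector $v_0=(\alpha,\beta,\gamma)$. The formula shows that $\alpha\ge0$ and $\beta\ge0$, and that $\beta_i=0$ whenever $g_i(0)<0$.

If $M^Tv_0\ne0$ for all $M\in\widehat A$, then Lemma 3.1 applies, because $C$ is a ball about $0$. The last paragraph of the proof of Theorem 3.2, with $F$ in place of $f$, $C_k=C$ and $c=u_0$, then gives a contradiction. $\square$

**Remark 4.2.** In [9] this rule is derived from a variant of Theorem 3.2 for partial approximate Jacobians [9, Theorem 4.3]. That variant assumes that the partial approximate Jacobian maps are upper semicontinuous at $a$, and that each block matrix $(M\ N)$ with $M\in\widehat{\partial_xf(a)}$ and $N\in\widehat{\partial_yf(a)}$ is surjective on $C$ at $a$. It does not hold for arbitrary convex sets. In Example 3.3, take $\partial_xf(x,y)=J(x)$ and $\partial_yf(x,y)=\{-1\}$. The block matrices are then exactly $(s,-1)$ with $s>0$, and all are surjective on $C$ at $a$, yet $f(a)\notin\operatorname{int}f(C)$. The application in [9] involves a product set, which this example does not cover, and the proof above does not use the variant.
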